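# EXACT OPTIMALITY OF NEWTON'S METHOD AND OF A NINTH ORDER NEWTON-TYPE METHOD ON SMALL BALLS OVER BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare local error bounds for Newton-type methods with what any deterministic algorithm can guarantee. The hypotheses are that the initial point is within $r$ of a solution $x^*$ and that $F'(x^*)^{-1}F'$ is $L$-Lipschitz. For $Lr\le 12/25$ and every $k$, we construct a finite-dimensional normed space in which no algorithm with $k$ stages of evaluations of $F$ and $F'$ improves the classical bound for $k$ Newton steps. Among algorithms with the same pattern of evaluations, the same holds for $n$ iterations of the two-step method if $Lr\le2^{-n-1}$, and of a ninth order method if $Lr\le 2^{-2n-1}$. For $Lr\le2/5$ and every pattern, the bound for Newton's method with a frozen derivative is optimal up to replacing $r$ by $r/(1+3Lr)$. Exact optimality of Newton's method fails near $Lr=2/3$. It also fails in Hilbert spaces, where for $Lr<1$ a truncated Newton method has error at most $1/(L\,T_{2^k}(1/(Lr)))$, with $T_n$ the Chebyshev polynomial.

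*Mathematics Subject Classification:* 65J15, 65H10, 65Y20, 47J25.

*Keywords:* Local convergence, convergence ball, minimax error, Newton's method, frozen derivative, Fréchet derivative.

## 1. Introduction

We consider the approximation of a solution $x^*$ of
$$F(x)=0, \tag{1.1}$$
where $F:D\subseteq X\to Y$ is Fréchet differentiable, $D$ is convex, and $X,Y$ are real Banach spaces. A semi-local analysis places its hypotheses at the initial point $x_0$. A local analysis, which is our subject, places them at the solution. We use the standard local hypotheses
$$F(x^*)=0,\quad F'(x^*)^{-1}\in L(Y,X),\quad x_0\in\bar U(x^*,r)\subseteq D, \tag{1.2}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\quad (x,y\in D), \tag{1.3}$$
where $\bar U(x^*,r)$ is the closed ball.

The methods of main interest are Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n), \tag{1.4}$$
the two-step method [12, 16]
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n), \tag{1.5}$$
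and the ninth order method
$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n), & z_n&=y_n-F'(x_n)^{-1}F(y_n),\\
w_n&=z_n-F'(z_n)^{-1}F(z_n), & x_{n+1}&=w_n-F'(z_n)^{-1}F(w_n).
\end{aligned} \tag{1.6}$$
Argyros and George [1] obtained error bounds for (1.5), (1.6) and a method based on Simpson's rule [6], using hypotheses on the first derivative only. Their work belongs to a large literature that proposes methods and sharpens bounds under such hypotheses. We ask where this process ends: **what is the smallest error that any method can guarantee from the same evaluations?**

For (1.4), the radius $2/(3L)$ and the error recursion $t\mapsto Lt^2/(2(1-Lt))$ are classical [13, 17, 18]. The recursion is attained by Newton's method for every number of steps [15], but this does not exclude a better method. Bounds valid for whole classes of methods are known for the order of convergence [3, 4, 5] and, up to constants, for second-order minimization [2]. Exact minimax bounds are known for first-order convex minimization [7] and for the linear rate of contractions, even with derivative information [9]. We know of no exact minimax bound under (1.2)–(1.3).

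We prove the following.

- For $Lr\le12/25$, Newton's method is exactly minimax optimal over Banach spaces, for every number of steps. Methods (1.5) and (1.6) are exactly optimal for their patterns of evaluations, on balls that shrink with the number of iterations (Theorem 2.3).
- For $Lr\le 2/5$, every pattern and every number of steps, the bound for the frozen Newton method is optimal up to a factor $1+3Lr$ in the radius (Theorem 3.1).
- In Hilbert spaces, truncating the Newton steps gives a strictly better bound, expressed by Chebyshev polynomials and valid for $Lr<1$ (Theorem 4.2).

The lower bounds concern deterministic algorithms and hold in normed spaces constructed for the purpose. The algorithm may use memory, the norm, and any fixed number of parallel evaluations.

The difficulty is that (1.3) is normalized by $F'(x^*)$, which depends on the data to be hidden, and exactness allows no loss in $L$. We turn the steps of the method on one quadratic equation into a triangular system, hide its blocks in a tree, and construct a norm in which $L$ does not increase. Resisting oracles on chains go back to [10]; see also [2, 9]. Taking an invariant set as a unit ball is an idea familiar from [14].

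Section 2 contains the exact results, Section 3 treats arbitrary patterns, and Section 4 treats Hilbert spaces. Section 5 gives numerical examples.

## 2. Local convergence analysis

We first introduce the algorithms and some scalar sequences. A *pattern* consists of an integer $k\ge1$ and a set $\mathcal J\subseteq\{0,\dots,k-1\}$ containing $0$. Put $j(m)=\max\{i\in\mathcal J:i\le m\}$. We write $j$ for $j(m)$ when $m$ is clear.

An *algorithm with this pattern and width $P$* works in stages $m=0,\dots,k-1$. In stage $m$ it selects at most $P$ points, using the answers of the earlier stages. It receives the values of $F$ at these points and, if $m\in\mathcal J$, the operators $F'$ there. Finally it returns a point $\hat x$. Its rules are deterministic but otherwise arbitrary, and may depend on $X$, $x_0$, $L$ and $r$.

The *frozen Newton method* for the pattern is
$$x_{m+1}=x_m-F'(x_{j(m)})^{-1}F(x_m),\qquad \hat x=x_k. \tag{2.1}$$
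If $\mathcal J$ contains all stages, this is (1.4). If $\mathcal J$ consists of the even stages, it is $n$ iterations of (1.5) when $k=2n$, and $n$ iterations of (1.6) when $k=4n$.

Define $\rho_m=\rho_m(t)$ by $\rho_0=t$ and
$$\rho_{m+1}=\frac{\rho_m^2}{2(1-\rho_m)}\quad(m\in\mathcal J),\qquad
\rho_{m+1}=\frac{\rho_m(\rho_j+\rho_m/2)}{1-\rho_j}\quad(m\notin\mathcal J). \tag{2.2}$$
This sequence is nonincreasing if $t\le2/5$. If $\mathcal J$ contains all stages, $t\le2/3$ suffices.

Multiplying the norm of $X$ by $L$ reduces every statement to $L=1$, which we assume in the proofs. We begin with the routine upper bound.

**Proposition 2.1.** *Suppose that (1.2) and (1.3) hold and that the sequence $\rho_m(Lr)$ is nonincreasing, with $Lr<1$. Then method (2.1) is well defined and $L\|x_m-x^*\|\le\rho_m(Lr)$ for $m\le k$.*

*Proof.* Put $G=F'(x^*)^{-1}F$ and argue by induction. The Banach lemma gives $\|G'(x_j)^{-1}\|\le(1-\rho_j)^{-1}$, and
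$$x_{m+1}-x^*=G'(x_j)^{-1}\int_0^1\big[G'(x_j)-G'(x^*+t(x_m-x^*))\big](x_m-x^*)\,dt .$$
The bracket has norm at most $(1-t)\rho_m$ if $j=m$, and at most $\rho_j+t\rho_m$ otherwise. □

Next we prepare the lower bound. Let $Z$ be a finite-dimensional normed space with a commutative bilinear product, not necessarily associative, such that $\|ab\|\le\|a\|\|b\|$. Let $\xi=(\xi_0,\dots,\xi_k)$ be the iterates of (2.1) for the equation $z-\frac12z^2=0$ in $Z$. We assume that the derivatives $A_jz=z-\xi_jz$, $j\in\mathcal J$, are invertible.

For $a,b\in Z^{k+1}$ and $m<k$ put
$$B_m(a,b)=a_jb_m+a_mb_j-a_mb_m=a_jb_j-(a_j-a_m)(b_j-b_m). \tag{2.3}$$
Thus $B_m(a,b)=a_mb_m$ for $m\in\mathcal J$, and (2.1) reads
$$A_j\xi_{m+1}=-\tfrac12B_m(\xi,\xi). \tag{2.4}$$
Define a commutative product $c=a\circ b$ on $Z^{k+1}$ recursively by
$$c_0=a_0b_0,\qquad A_jc_{m+1}=B_m(a,b)-B_m(\xi,c). \tag{2.5}$$
For $0\le s\le k$ and $f\in\mathbb R$, define the cut
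$$C_{s,f}\,a=(a_0,\dots,a_{s-1},fa_s,0,\dots,0).$$

The following lemma turns the error of one method on one equation into a lower bound for all algorithms.

**Lemma 2.2.** *Let $\varepsilon>0$ and $\lambda\ge1$. Suppose that a norm $|\cdot|$ on $Z^{k+1}$ satisfies, for all $a,b$,*

1. *$|a\circ b|\le|a||b|$;*
2. *$|\xi|\le r$;*
3. *$\|a_k\|\le|a|$;*
4. *$|C_{s,f}\,a|\le\lambda|a|$ for all $s$ and all $f\in[-\varepsilon,\varepsilon]$.*

*Then for every $P$ there is a finite-dimensional normed space $X$ with the following property. For every algorithm with the given pattern and width $P$, some quadratic polynomial $F:X\to X$ satisfies (1.2) and (1.3) with $D=X$, $x_0=0$ and $L=\lambda^2$, and $\|\hat x-x^*\|\ge\|\xi_k\|$.*

*Proof.* **The triangular system.** Define a commutative product on $Z^{k+1}$ by
$$(a*b)_0=A_0^{-1}(a_0b_0),\qquad (a*b)_{m+1}=A_j^{-1}B_m(a,b),$$
and put $\beta=\xi+\frac12\,\xi*\xi$. By (2.4), only the component $\beta_0$ can be nonzero.

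The operator $Hc=c+\xi*c$ is block lower triangular with diagonal $A_0^{-1},I,\dots,I$. Hence it is invertible, and (2.5) says that
$$a\circ b=H^{-1}(a*b). \tag{2.6}$$

**The space.** Let $q=Pk\dim Z$ and fix an integer $N\ge q(1+\varepsilon^{-2})$. Let $X$ consist of all families $(x_\alpha)$ with $x_\alpha\in Z$, where $\alpha$ runs over the words of lengths $1,\dots,k+1$ in the alphabet $\{1,\dots,N\}$.

For a word $w=w_0\cdots w_k$, let $E_w:Z^{k+1}\to X$ place $a_m$ at the word $w_0\cdots w_m$ for each $m$, and zero elsewhere. Take as unit ball of $X$ the convex hull of all $E_wa$ with $|a|\le1$. Then $\|E_wa\|\le|a|$. Moreover, by (3),
$$\sum_{\alpha\text{ of length }k+1}\|x_\alpha\|\le\|x\|, \tag{2.7}$$
since this holds on the generators of the unit ball.

**The equations.** Choose a word $w$ and vectors $f^0,\dots,f^k\in\mathbb R^N$ with
$$f^m_{w_m}=1,\qquad |f^m_i|\le\varepsilon\quad(i\ne w_m). \tag{2.8}$$
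Write $E=E_w$ and define $R:X\to Z^{k+1}$ by
$$(Rx)_m=\sum_{i=1}^Nf^m_i\,x_{w_0\cdots w_{m-1}i}.$$
Then $RE=I$. If $w'$ first differs from $w$ at position $s$, then $RE_{w'}=C_{s,f}$ with $f=f^s_{w'_s}$. Hence $|Rx|\le\lambda\|x\|$ by (4). Put
$$F(x)=x+E\big(\beta-\tfrac12\,Rx*Rx\big),\qquad x^*=-E\xi. \tag{2.9}$$
Then $F(x^*)=0$, $\|x^*\|\le r$, and
$$F'(x)v=v-E(Rx*Rv).$$
The operator $F'(x^*)$ is the identity on $\ker R$, and $F'(x^*)E=EH$. Since $X=\ker R\oplus\operatorname{ran}E$, it is invertible. By (2.6),
$$F'(x^*)^{-1}(F'(x)-F'(y))v=-E\big(R(x-y)\circ Rv\big).$$
By (1), the right side has norm at most $\lambda^2\|x-y\|\|v\|$. Thus (1.2) and (1.3) hold for every choice satisfying (2.8).

**The adversary.** We choose $w_m$ and $f^m$ after the algorithm has selected its points for stage $m$. We require $(Rx)_m=0$ for all points $x$ of stages $0,\dots,m$. These are at most $q$ homogeneous linear equations for $f^m$.

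Let $\Pi$ be the Euclidean orthogonal projector onto their solution space. Its trace is at least $N-q$, so $\Pi_{ii}\ge1-q/N$ for some $i$. Take $w_m=i$, and let $f^m$ be the $i$th column of $\Pi$ divided by $\Pi_{ii}$. Then
$$\sum_{i'\ne i}(f^m_{i'})^2=\Pi_{ii}^{-1}-1\le\frac q{N-q}\le\varepsilon^2,$$
so (2.8) holds.

We check that the answers in stage $m$ do not depend on later choices. Let $x$ be a point of stage $m$. Whatever choices the rule makes later, $u=Rx$ will satisfy $u_i=0$ for $m\le i<k$.

- For $i\ge m$, every term of $B_i(u,u)$ contains $u_i$. Hence $u*u$ vanishes in all components beyond $m$.
- If $m\in\mathcal J$, then $j(i)\ge m$ for $i\ge m$. Hence, for every $b$, the product $u*b$ vanishes in all components beyond $m$.

Consequently $F(x)$, and also $F'(x)$ when $m\in\mathcal J$, is determined by $w_0,\dots,w_m$ and $f^0,\dots,f^m$. We give these answers and proceed.

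After the last stage, the algorithm returns $\hat x$, and $w_k$ is still free. Take $w_k=1$ or $w_k=2$, with $f^k$ the corresponding coordinate vector. Both operators (2.9) reproduce all the answers. By (2.7), their solutions are at least $2\|\xi_k\|$ apart. One of them is at distance at least $\|\xi_k\|$ from $\hat x$. □

We can now prove the main result.

**Theorem 2.3.** *Let $k,P\ge1$ and $L,r>0$. Suppose that either*

*(a) $\mathcal J$ contains all stages and $Lr\le12/25$; or*

*(b) $\mathcal J$ consists of the even stages, and $k\le2n$ and $Lr\le2^{-n-1}$ for some integer $n$.*

*Then, in every Banach space, method (2.1) satisfies $L\|x_k-x^*\|\le\rho_k(Lr)$ under (1.2) and (1.3).*

*Conversely, there is a finite-dimensional normed space $X$ such that, for every algorithm with this pattern and width $P$, some quadratic polynomial $F:X\to X$ satisfies (1.2) and (1.3) with $D=X$, $x_0=0$, and*
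$$L\|\hat x-x^*\|\ge\rho_k(Lr).$$

*Proof.* The first assertion is Proposition 2.1. For the second we apply Lemma 2.2 with $\lambda=1$.

**An extremal orbit.** In case (a), let $Z$ be the $\ell^1$ space with basis $e_0,\dots,e_k$. Put
$$e_i^2=-e_{i+1},\qquad e_ie_{i+1}=e_{i+1}e_i=e_{i+1}\qquad(i<k),$$
and let all other products of basis vectors be zero. Then $\xi_m=\rho_me_m$ satisfies (2.4).

In case (b), let $Z=\mathbb R$ with its usual product. Then $\xi_m=(-1)^m\rho_m$ satisfies (2.4). In both cases
$$\|\xi_m\|=\rho_m,\qquad\|A_j^{-1}\|\le(1-\rho_j)^{-1}.$$

**An invariant set.** Put $\theta_1=\rho_1/\rho_0$ and, for $m\ge1$,
$$\theta_{m+1}=\frac{\theta_m+\rho_m}{1-\rho_m}\quad(m\in\mathcal J),\qquad
\theta_{m+1}=\frac{2\theta_m+\theta_m^2+\rho_j+2\rho_m}{1-\rho_j}\quad(m\notin\mathcal J). \tag{2.10}$$
This sequence is increasing. We show at the end that
$$\theta_k\le1. \tag{2.11}$$

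Let $\mathcal S$ be the set of all $a\in Z^{k+1}$ for which there is an index $l\in\{0,\dots,k\}$ with
$$a_0=\dots=a_l,\qquad\|a_0\|\le1,\qquad\|a_m\|\le\theta_m\quad(m>l).$$
This set is a compact symmetric neighbourhood of zero. Let $|\cdot|$ be the norm whose unit ball is its convex hull.

Condition (3) follows from (2.11). Condition (2) holds because $\xi/\rho_0\in\mathcal S$, with index $0$. For (4), take $\varepsilon=\theta_1$. If $a\in\mathcal S$ has index $l$ and $|f|\le\varepsilon$, then $C_{s,f}\,a\in\mathcal S$. Its index is $\min\{l,s-1\}$ if $s\ge1$, and $0$ if $s=0$.

To prove (1), it suffices to show that $c=a\circ b\in\mathcal S$ for $a,b\in\mathcal S$. By symmetry, let $a$ and $b$ have indices $l\le l'$. The stages $m$ with $j(m)\le l$ and $m\le l'$ form an initial segment $\{0,\dots,\nu-1\}$, with $\nu\ge1$.

For such $m$, (2.3) gives $B_m(a,b)=a_0b_0=c_0$. If $c_0=\dots=c_m$, it also gives $B_m(\xi,c)=\xi_jc_0$. Then (2.5) becomes $A_jc_{m+1}=A_jc_0$. By induction,
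$$c_0=\dots=c_\nu,\qquad\|c_0\|\le1.$$

Now let $\nu\le m<k$, and assume that $\|c_i\|\le1$ for $i\le m$. Either $j(m)>l$ or $m>l'$. In both cases $m>l$, so $\|a_m\|\le\theta_m$.

- If $m\in\mathcal J$, then $\|B_m(a,b)\|\le\theta_m$ and $\|B_m(\xi,c)\|\le\rho_m$.
- If $m\notin\mathcal J$, then $\|B_m(\xi,c)\|\le\rho_j+2\rho_m$. When $m>l'$, we have $\|b_m\|\le\theta_m$, so $\|B_m(a,b)\|\le2\theta_m+\theta_m^2$. When $m\le l'$, we have $j>l$ and $b_j=b_m$, so $\|B_m(a,b)\|=\|a_jb_m\|\le\theta_j\le\theta_m$.

In every case, (2.5) and (2.10) give $\|c_{m+1}\|\le\theta_{m+1}\le1$. Thus $c\in\mathcal S$, with index $\nu$.

**Proof of (2.11).** Put $\tau_m=1+\theta_m$. Then
$$\tau_1=1+\frac r{2(1-r)},\qquad
\tau_{m+1}=\frac{\tau_m}{1-\rho_m}\ \ (m\in\mathcal J),\qquad
\tau_{m+1}=\frac{\tau_m^2+2\rho_m}{1-\rho_j}\ \ (m\notin\mathcal J).$$
All these quantities increase with $r$. We must show that $\tau_k\le2$.

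In case (a), take $r=12/25$. Then $\tau_1=19/13$, $\rho_1<0.222$, $\rho_2<0.032$ and $\sum_{m\ge3}\rho_m<0.001$. Hence
$$\tau_k\le\frac{19/13}{0.778\cdot0.968\cdot0.999}<1.95.$$

In case (b), it suffices to bound $\tau_{2n}$. If $n=1$, then
$$\tau_2\le\tfrac43\left(\tfrac{49}{36}+\tfrac1{12}\right)=\tfrac{52}{27}<2.$$
If $n\ge2$, then $r\le1/8$. This gives $\rho_2\le r/90$ and
$$\ln\tau_2\le2\theta_1+2\rho_1+\frac r{1-r}\le\frac{17r}7.$$
For even $j\ge2$ we have $1+2\rho_{j+1}\le(1-\rho_j)^{-1}$. Therefore $\tau_{j+2}\le\tau_j^2(1-\rho_j)^{-4}$, and so $\ln\tau_{j+2}\le2\ln\tau_j+r/20$. It follows that
$$\ln\tau_{2n}\le2^{n-1}\left(\tfrac{17}7+\tfrac1{20}\right)r<0.62<\ln2 .$$

Lemma 2.2 now gives the lower bound $\|\xi_k\|=\rho_k$. □

**Remark 2.4.** (1) For $Lr\le1/8$, the exact minimax error for the evaluations in one iteration of (1.6) is $\rho_4(Lr)/L$, and (1.6) attains it. For $n$ iterations, the corresponding condition is $Lr\le2^{-2n-1}$.

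(2) The Simpson method of [1, 6] fits the pattern $k=3$, $\mathcal J=\{0,2\}$, with $P=2$. For $Lr\le1/8$, no choice or number of quadrature nodes in its last stage improves the worst-case bound of one Newton step from $z_n$.

(3) One separable reflexive space serves for all parameters. Take the $\ell^2$-sum of the spaces in Theorem 2.3 over all patterns, all $P$ and all admissible rational values of $Lr$. Extend each $F$ by the identity on the other summands, and use the continuity of $\rho_k$.

(4) The radius in (a) cannot be extended to the whole Newton ball. Let $L=1$, $x^*=0$, $r\le2/3$ and $G=F'(x^*)^{-1}F$. Consider the damped step $x_+=x-d/4$, where $d=F'(x)^{-1}F(x)$ and $\|x\|\le r$.

Since $\|x-d\|\le\|x\|$, we have $\|x_+\|\le\|x\|$ and $\|d\|\le4/3$. Also $\|d\|\le3\|G(x)\|$. Hence
$$\|G(x_+)\|\le\tfrac34\|G(x)\|+\tfrac1{32}\|d\|^2\le\tfrac78\|G(x)\|.$$
Since $\|x\|\le\frac32\|G(x)\|$ and $\|G(x_0)\|\le\frac89$, we get $\|x_6\|\le\frac43(\frac78)^6<0.6$. But $\rho_6(r)\to2/3$ as $r\to2/3$.

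(5) We have not determined the exact threshold in (a). We also do not know whether the radius in (b) must shrink with $n$. Optimality is always relative to a pattern, and we make no claim about which pattern is cheapest.

## 3. Local convergence for an arbitrary pattern

A second norm in Lemma 2.2 removes the restrictions on the pattern and on the number of stages, at the price of a slightly smaller radius. Define $\sigma_m=\sigma_m(t)$ by
$$\sigma_0=t,\qquad\sigma_{m+1}=\frac{\sigma_m(\sigma_j-\sigma_m/2)}{1+\sigma_j}. \tag{3.1}$$
This sequence is positive and decreasing.

**Theorem 3.1.** *For every pattern, every $P$ and all $L,r>0$, there is a finite-dimensional normed space $X$ with the following property. For every algorithm with this pattern and width $P$, some quadratic polynomial $F:X\to X$ satisfies (1.2) and (1.3) with $D=X$, $x_0=0$, and*
$$L\|\hat x-x^*\|\ge\rho_k\!\left(\frac{Lr}{1+3Lr}\right).$$
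*If $Lr\le2/5$, method (2.1) guarantees $L\|x_k-x^*\|\le\rho_k(Lr)$ in every Banach space.*

*Proof.* Only the lower bound needs proof.

**The norm.** Take $Z=\mathbb R$ and $\xi_m=-\sigma_m(t)$, which satisfies (2.4). Put
$$|a|=\sum_{m<k}|a_m-a_{m+1}|+|a_k|.$$
The unit ball is the convex hull of the vectors $\pm\mathbf 1_l$, where $\mathbf 1_l$ has ones in positions $0,\dots,l$ and zeros afterwards. Conditions (2) and (3) hold, with $t$ in place of $r$. Checking on the vectors $\mathbf 1_l$ gives (4) with $\lambda=1+2\varepsilon$.

For (1), let $c=\mathbf 1_l\circ\mathbf 1_{l'}$ with $l\le l'$. The number $b_m=B_m(\mathbf 1_l,\mathbf 1_{l'})$ equals $1$ if $j(m)\le l$ and $m\le l'$, and equals $0$ otherwise. Thus $b_m$ is nonincreasing. By (2.5), $c_0=1$ and
$$(1+\sigma_j)c_{m+1}=b_m+\sigma_jc_m+\sigma_m(c_j-c_m). \tag{3.2}$$
Suppose that $c_0\ge\dots\ge c_m\ge0$. Then $c_{m+1}\ge0$. Moreover, $c_{m+1}\le c_m$ provided that
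$$b_m+\sigma_m(c_j-c_m)\le c_m.$$
For $m=0$ this is an equality. For $m\ge1$, put $i=j(m-1)$. The preceding instance of (3.2) gives
$$c_m=b_{m-1}+\sigma_i(c_{m-1}-c_m)+\sigma_{m-1}(c_i-c_{m-1})\ge b_m+\sigma_m(c_i-c_m),$$
and $c_i\ge c_j$. Hence $c$ is nonnegative and nonincreasing, so $|c|=c_0=1$. This proves (1).

**Comparison of the sequences.** Put $s_m=1/\sigma_m(r)$ and $p_m=1/\rho_m(r/(1+3r))$. We claim that $p_m\ge s_m+3$. There is equality for $m=0$. If $m\in\mathcal J$, then
$$p_{m+1}=2p_m(p_m-1)\ge2s_m(s_m+1)+3=s_{m+1}+3.$$
If $m\notin\mathcal J$, then $s_m\ge2s_j(s_j+1)$ and $p_m\ge2p_j(p_j-1)$. Therefore
$$\frac{s_{m+1}}{s_m}=\frac{s_j+1}{1-s_j/(2s_m)}\le s_j+\frac43,\qquad
\frac{p_{m+1}}{p_m}=\frac{p_j-1}{1+p_j/(2p_m)}\ge p_j-\frac54\ge s_j+\frac43 .$$
The claim follows.

In particular, $\sigma_k(r)>\rho_k(r/(1+3r))$. Choose $\varepsilon$ so small that the same inequality holds with $\sigma_k(r/\lambda^2)$ on the left. Apply Lemma 2.2 with $t=r/\lambda^2$, and multiply the norm of $X$ by $\lambda^2$. □

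## 4. Local convergence in a Hilbert space

The freedom to choose the norm in Theorem 2.3 is essential. Let $X$ be a Hilbert space and let $Lr<1$. Define
$$\psi(t)=\frac{t^2}{2-t^2},\qquad\eta_0=Lr,\qquad\eta_{m+1}=\psi(\eta_m),\qquad\Delta_m=\frac{\sqrt{\eta_m^2-\eta_{m+1}^2}}{L}.$$
Since $1/\psi(t)=T_2(1/t)$, we have $\eta_m=1/T_{2^m}(1/(Lr))$. Consider the truncated Newton method
$$d_m=F'(x_m)^{-1}F(x_m),\qquad x_{m+1}=x_m-\frac{\Delta_m}{\max\{\Delta_m,\|d_m\|\}}\,d_m. \tag{4.1}$$
It uses the same evaluations as (1.4), together with the numbers $L$ and $r$.

Chebyshev scaling of Newton's iteration is known for matrix inversion [11], and optimal Newton step lengths are known for self-concordant functions [8]. Inequality (4.3) below is the two-point inequality of Wells [19].

In the proofs we take $L=1$, $x^*=0$ and $G=F'(x^*)^{-1}F$.

**Lemma 4.1.** *Suppose that (1.2) and (1.3) hold. Let $\|x\|=\mu\le r<1$ and $d=G'(x)^{-1}G(x)$. If $\|v\|=1$ and $\langle v,d\rangle\le0$, then*
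$$\langle v,x\rangle-(1-\psi(\mu))\langle v,d\rangle\le\psi(\mu). \tag{4.2}$$

*Proof.* Choose a unit vector $y$ such that $p:=G'(x)^*y=cv$ with $c>0$. The function $\gamma=\langle y,G(\cdot)\rangle$ has a $1$-Lipschitz gradient, and
$$\gamma(0)=0,\qquad\nabla\gamma(0)=y,\qquad\gamma(x)=\langle p,d\rangle,\qquad\nabla\gamma(x)=p.$$

Suppose first that $c\ge1$. Taylor's estimate at $x$ gives $\langle p,x-d\rangle\le\mu^2/2$. Hence $\langle v,x-d\rangle\le\psi(\mu)$, and (4.2) follows because $\langle v,d\rangle\le0$.

Now let $c<1$. Since $\|p-y\|\le\mu$, the point $z=(x+y-p)/2$ has norm at most $\mu$. Taylor's estimates at $0$ and $x$ give
$$\langle y,z\rangle-\tfrac12\|z\|^2\le\gamma(z)\le\gamma(x)+\langle p,z-x\rangle+\tfrac12\|z-x\|^2.$$
Rearranging, we obtain
$$\gamma(x)\ge\tfrac12\langle y+p,x\rangle-\tfrac14\big(\mu^2-\|p-y\|^2\big). \tag{4.3}$$
Put $S=(1-\mu^2)(\mu^2-\|p-y\|^2)\ge0$. Expanding the squares shows that
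$$\|p-(1-\mu^2)y\|^2=\mu^2c^2-S.$$
Since $(2-\mu^2)(1-\psi(\mu))=2(1-\mu^2)$, inequality (4.3) yields
$$\begin{aligned}
(2-\mu^2)\big[\langle p,x\rangle-(1-\psi(\mu))\gamma(x)\big]
&\le\langle p-(1-\mu^2)y,x\rangle+\frac S2\\
&\le\mu\sqrt{\mu^2c^2-S}+\frac S2\\
&\le\mu^2c-\frac S{2c}+\frac S2\le\mu^2c.
\end{aligned}$$
Dividing by $c(2-\mu^2)$ gives (4.2). □

**Theorem 4.2.** *Let $X$ be a Hilbert space, and suppose that (1.2) and (1.3) hold with $Lr<1$. Then method (4.1) is well defined, remains in $\bar U(x^*,r)$, and satisfies*
$$\|x_k-x^*\|\le\frac1{L\,T_{2^k}(1/(Lr))}\qquad(k\ge0).$$

*Proof.* Write $x=x_m$, $d=d_m$, $\eta=\eta_m$ and $\eta_+=\eta_{m+1}$. Let $s=x_m-x_{m+1}$ be the step. Assume that $\mu=\|x\|\le\eta$, and suppose that $e=\|x-s\|>\eta_+$. Put $v=(x-s)/e$ and $t=-\langle v,s\rangle$. Then
$$\mu^2=e^2+\|s\|^2-2et. \tag{4.4}$$

*Case $t\le0$.* Here $e^2+\|s\|^2\le\eta^2$. If $\|s\|=\Delta_m$, then $e\le\eta_+$, a contradiction. Otherwise $s=d$. Taylor's estimates at $x$ and $0$ give $\|G(x-d)\|\le\frac12\|d\|^2$ and $\|G(x-d)\|\ge e-\frac12e^2$. Hence
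$$e\le\tfrac12(e^2+\|d\|^2)\le\tfrac12\eta^2\le\eta_+,$$
again a contradiction.

*Case $t>0$.* Here $\langle v,d\rangle\le-t$ and $\langle v,x\rangle=e-t$. Lemma 4.1 gives $e\le\psi(\mu)(1+t)$, that is,
$$2e\le\mu^2(1+t+e).$$
Put $\delta=e-\eta_+>0$ and $\kappa=\max\{t-\delta,0\}$. By (4.4),
$$\mu^2\le\eta^2+e^2-\eta_+^2-2et\le\eta^2-2e(t-\delta).$$
Together with $\mu\le\eta$, this gives $\mu^2\le\eta^2-2e\kappa$. Using $t\le\delta+\kappa$, $\eta^2\le2e$ and $\eta^2(1+\eta_+)=2\eta_+$, we obtain
$$2e\le(\eta^2-2e\kappa)(1+\delta+\kappa+e)\le\eta^2(1+\eta_++2\delta)=2\eta_++2\eta^2\delta<2e.$$
This contradiction completes the induction. □

**Remark 4.3.** For $0<t\le2/3$ we have $\psi(t)<t^2/(2(1-t))$. Newton's bound is attained on the real line by $F(x)=x-x|x|/2$. Thus, over Hilbert spaces, (4.1) has a strictly smaller worst-case error than (1.4) for $0<Lr\le2/3$ and every $k\ge1$. Example 5.3 shows that its first step is optimal. We do not claim that it is exactly optimal for $k\ge2$.

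## 5. Numerical examples

We illustrate the bounds with three examples.

**Example 5.1.** Let $L=1$ and $r=12/25$. Table 1 gives the exact minimax error over Banach spaces from Theorem 2.3(a), and the Hilbert space bound from Theorem 4.2.

**Table 1.** Errors after $k$ evaluations of $F$ and $F'$

| $k$ | Minimax over Banach spaces | Bound for (4.1) in Hilbert spaces |
|---|---|---|
| 1 | $2.22\times10^{-1}$ | $1.30\times10^{-1}$ |
| 2 | $3.15\times10^{-2}$ | $8.55\times10^{-3}$ |
| 3 | $5.13\times10^{-4}$ | $3.65\times10^{-5}$ |
| 4 | $1.32\times10^{-7}$ | $6.68\times10^{-10}$ |

**Example 5.2.** Consider one iteration of (1.6) with $Lr=1/8$. Table 2 compares the exact values from Theorem 2.3(b) with the bounds of [1, Theorem 2.1], taken with $L_0=L$ and $M=2$. All entries are multiplied by $L$.

**Table 2.** Error bounds for method (1.6)

| Point | Bound in [1] | Exact minimax value |
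|---|---|---|
| $y_0$ | $8.93\times10^{-3}$ | $8.93\times10^{-3}$ |
| $z_0$ | $2.93\times10^{-2}$ | $1.32\times10^{-3}$ |
| $w_0$ | $4.92\times10^{-4}$ | $8.74\times10^{-7}$ |
| $x_1$ | $1.62\times10^{-3}$ | $1.16\times10^{-9}$ |

For the integral equation in [1, Example 4.3], $L=15$. One iteration from $\bar U(x^*,1/120)$ therefore has error below $7.8\times10^{-11}$. No algorithm with this pattern improves the last column for all problems satisfying (1.2) and (1.3).

**Example 5.3.** Let $X=\mathbb C$, viewed as the Euclidean plane, and let $F(z)=z-z^2/2$. Then $x^*=0$ and $L=1$. Let $d$ be the Newton correction at $z$. As $z$ runs over the circle $|z|=r<1$, the quotient $d/z=(1-z/2)/(1-z)$ runs over the circle with
$$\text{centre }\ \frac{2-r^2}{2(1-r^2)}\qquad\text{and radius }\ \frac r{2(1-r^2)}.$$
Hence $|\sin\arg(d/z)|=r/(2-r^2)$ at some point $z=x_0$. The line $x_0+\mathbb Rd$ is then at distance $\psi(r)$ from $x^*$.

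Reflect the equation $F'(x_0)^{-1}F(x)=0$ in this line. The reflected equation satisfies the same hypotheses, and has the same value $d$ and the same derivative $I$ at $x_0$. The two solutions are $2\psi(r)$ apart. Thus no deterministic rule using only $F(x_0)$ and $F'(x_0)$ improves the first step of (4.1).

## References

[1] I.K. Argyros and S. George, *Ball convergence for a ninth order Newton-type method from quadrature and Adomian formulae in a Banach space*, Nonlinear Funct. Anal. Appl., **20** (2015), 595–608.

[2] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., **178** (2019), 327–360.

[3] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., **20** (1973), 327–341.

[4] R.A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801.

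[5] M.J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660.

[6] M.T. Darvishi and A. Barati, *A fourth-order method from quadrature formulae to solve systems of nonlinear equations*, Appl. Math. Comput., **188** (2007), 257–261.

[7] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity, **39** (2017), 1–16.

[8] R. Hildebrand, *Optimal step length for the Newton method near the minimum of a self-concordant function*, arXiv:2003.08650.

[9] U. Jang and E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947.

[10] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] V. Pan and R. Schreiber, *An improved Newton iteration for the generalized inverse of a matrix, with applications*, SIAM J. Sci. Statist. Comput., **12** (1991), 1109–1130.

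[12] F.A. Potra and V. Pták, *Nondiscrete Induction and Iterative Processes*, Pitman, 1984.

[13] W.C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ., **3** (1978), 129–142.

[14] G.-C. Rota and G. Strang, *A note on the joint spectral radius*, Indag. Math., **22** (1960), 379–381.

[15] A. Rubbens, N. Bousselmi, J.M. Hendrickx and F. Glineur, *Performance estimation of second-order optimization methods on classes of univariate functions*, arXiv:2506.22764.

[16] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

[17] J.F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. ACM, **26** (1979), 250–258.

[18] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal., **20** (2000), 123–134.

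[19] J.C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., **8** (1973), 135–152.
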